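\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage,natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\diag{{\rm diag}}
\newcommand{\pconv}{\stackrel{p}{\longrightarrow}}
\newcommand{\dconv}{\stackrel{d}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\bL}{\bm\Lambda}
\newcommand{\B}{\bm B_N}
\newcommand{\Bi}{\bm B_N^{-1}}
\newcommand{\bH}{\bm H}
\newcommand{\bJ}{\bm J}
\newcommand{\Jo}{\bar{\bm J}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\bm{\mathcal I}}
\newcommand{\tO}{\widetilde O}

\begin{document}
\title{\large\textsc{Efficient Inference in Approximate Factor Models\\ with Loadings of Any Positive Strength}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal components give root-$T$ inference for factor loadings and factor-augmented regressions when the weakest loading has strength $N^{\alpha_r}$ with $\sqrt T/N^{\alpha_r}\to0$. For comparable $N$ and $T$ this means $\alpha_r>1/2$. This paper finds the best attainable precision for every $\alpha_r>0$, when the errors are independent of the factors and their cross-section dependence is of unknown form. If no linear combination of the regressors is normally distributed, a closed-form instrumental variables estimator is root-$T$ consistent and asymptotically normal without knowledge of the strengths. Its variance equals the local asymptotic minimax bound. The bound is a step function of the strengths, and the known threshold is only its first step. With a single normal factor below that threshold, no estimator is root-$T$ consistent.
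\end{abstract}

JEL Classification: C13, C14, C38

Keywords: weak factors, efficiency bound, non-normality, factor augmented regressions.

\newpage
\baselineskip=17pt

\section{Introduction}

The approximate factor model of \citet{cr83} lets the idiosyncratic errors of $N$ units be correlated in any way that keeps the eigenvalues of their covariance matrix bounded. \citet{bai03} and \citet{bn06} show that this freedom is costless when the factors are strong and $\sqrt T/N\to0$. Loadings and regression coefficients computed from principal components (PC) then behave as if the factors were observed. At the opposite extreme, where $\bL'\bL$ stays bounded, \citet{onatski12} shows that PC is inconsistent. \citet{bn23} study the range in between, with $\bL'\bL$ of order $N^\alpha$. The factor space and the loadings are consistently estimated for all $\alpha>0$, but their root-$T$ distribution theory needs $\alpha>1/2$ and $\sqrt T/N^\alpha\to0$. They note that weaker conditions might suffice.

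Later work has relaxed these conditions for the factors, and for loadings that are individually small \citep{cy24,fyz24}. For a loading of order one, and for a factor-augmented regression, the condition $\sqrt T/N^\alpha\to0$ reflects a real bias. The estimated factor carries an error of variance $N^{-\alpha}$, whose correlation with the regression error depends on the covariance matrix that the model leaves unspecified. So the question behind \citet{bn23} remains. Can a researcher who has no model for the errors conduct root-$T$ inference when the loadings are weaker than this, and at what cost?

We answer this question for all $\alpha>0$, assuming that the errors are independent of the factors. Take one factor with a smooth density $f$, serially independent errors of variance $\sigma^2$, and $N$ proportional to $T$. Our main result is that the smallest asymptotic variance that can be guaranteed for a loading is $\sigma^2/\mathcal I$, where
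\begin{equation}\label{eq:intro}
\mathcal I=\min_{c_0,\ldots,c_k}E\Big[F_t-\sum_{j=0}^kc_j\frac{f^{(j)}(F_t)}{f(F_t)}\Big]^2,
\qquad
k=\begin{cases}0&\text{if }\alpha>1/2,\\ \lfloor1/\alpha\rfloor&\text{if }\alpha\le1/2.\end{cases}
\end{equation}
No estimator does better, even if it is told $f$ and all the other loadings. An explicit estimator that knows neither $f$ nor $\alpha$ attains the bound. For $\alpha>1/2$ the bound is the variance found by \citet{bn23}. For $\alpha\le1/2$, $\mathcal I$ is positive if and only if the factor is not normal. Thus root-$T$ inference ends at $\alpha=1/2$ for exactly one family of factor distributions. For all others it continues down to any $\alpha>0$, with a variance that can rise only at $\alpha=\frac12,\frac13,\frac14,\ldots$

The general result allows several factors with strengths $1\ge\alpha_1\ge\cdots\ge\alpha_r>0$, observed regressors, and any factor distribution with four moments. It covers every polynomial relation between $N$ and $T$ with $N^{1-\alpha_r}/T\to0$, which is the condition that \citet{bn23} use for consistency. The $t$ ratios remain standard normal under serial correlation. That non-normality identifies a regression with errors in variables is known from \citet{geary42} and \citet{reiersol50}, and our moment conditions are of the type proposed by \citet{ez23}. What is new is the efficiency bound, its dependence on the strengths, and its attainment.

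Section 2 gives the assumptions and an identity for the bias. Section 3 characterizes the instruments that escape this bias. Section 4 has the distribution theory and Section 5 the matching lower bound. Section 6 evaluates the bound and relates it to earlier work. Longer proofs are in the Appendix.

Matrices are in bold. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{sp}$ for the spectral norm, and $\|Y\|_p=(E\|Y\|^p)^{1/p}$. The symbols $\tO$ and $\tO_p$ hide fixed powers of $\log T$, and $\eta>0$ is a small constant. For $a\in\{0,1,\ldots\}^r$ put $|a|=\sum_ja_j$. The derivative $\partial^a$ and the monomial $(\ii\omega)^a$, with $\ii^2=-1$, involve only the first $r$ coordinates. The $j$-th unit vector is $\iota_j$.

\section{The Econometric Setup}

For $t=1,\ldots,T$ we observe an $N$-vector $x_t$, a scalar $y_t$ and a vector $W_t$, where
\begin{equation}\label{eq:model}
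x_t=\bL F_t+e_t,\qquad y_t=\delta'z_t+\eps_t,\qquad z_t=(F_t',W_t')'\in\mathbb R^d .
\end{equation}
The $r$ factors $F_t$ are latent, $r$ and $d$ are fixed, and $\bm e$ is the $T\times N$ matrix of errors. The parameter of interest is $\delta$, and $\gamma$ denotes its first $r$ elements. If $y_t=x_{it}$ and $W_t$ is absent, then $\delta$ is the loading $\Lambda_i$ and $\eps_t=e_{it}$. If $y_t$ is a variable to be predicted at time $t$, the second equation is a factor-augmented regression.

\subsection{Weaker Loadings}

Following \citet{bn23}, let $\alpha=(\alpha_1,\ldots,\alpha_r)'$ with $1\ge\alpha_1\ge\cdots\ge\alpha_r>0$, and
\[\B=\diag(N^{\alpha_1/2},\ldots,N^{\alpha_r/2}).\]
Let $M<\infty$ and $\tau>0$ be constants. The loadings, $\delta$ and the law of the errors may all change with $N$. Assumptions A1 to A4 are together called Assumption A.

\paragraph{Assumption A1:} For each $N$, $(z_t,\eps_t,e_t)$ is strictly stationary with mean zero, and
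\begin{itemize}
\item[i.] $z_t$ is independent of $(\eps_t,e_t)$;
\item[ii.] $\|\eps_t\|_p\le M$ and $\|b'e_t\|_p\le M$ for all unit vectors $b\in\mathbb R^N$, where $p=8+\tau/\alpha_r$;
\item[iii.] $\|\Bi\bL'E(e_t\eps_t)\|\le MN^{-\alpha_r/2}$;
\item[iv.] $\|\bm e\|_{sp}^2=O_p(\max\{N,T\})$;
\item[v.] the $\beta$-mixing coefficients of the process satisfy $\beta_N(m)\le MN^M\exp(-m/M)$.
\end{itemize}

\paragraph{Assumption A2:} (i) The law $P$ of $z_t$ does not depend on $N$, $E\|z_t\|^4<\infty$, and $\bm\Sigma_z=Ez_tz_t'>0$. (ii) $\bL$ is nonrandom and $\bm G_N=\Bi\bL'\bL\Bi\to\bm\Sigma_\Lambda>0$. (iii) $\|\delta\|\le M$.

\paragraph{Assumption A3:} For all $g\in L^2(P)$ and $n\ge1$,
\[M^{-1}Eg(z_t)^2\le E\Big[\frac1{\sqrt n}\sum_{t=1}^ng(z_t)\eps_t\Big]^2\le MEg(z_t)^2 .\]

\paragraph{Assumption A4:} $M^{-1}\le T/N^\tau\le M$ and $\tau>1-\alpha_r$.

\bigskip
With $p=2$, A1(ii) is the eigenvalue bound that defines an approximate factor model. It involves no ordering of the units and no sparsity. By Rosenthal's inequality it holds when $e_t$ is a matrix of bounded spectral norm times a vector of independent variables with bounded $p$-th moments. A1(iii) is the population version of Assumption A3$'$(iv) of \citet{bn23}. It holds if the loadings and $\sum_j|E e_{jt}\eps_t|$ are bounded. A1(iv) is their A1(ii)(d), and A4 is their A4$'$ for polynomial rates. The factor $N^M$ in A1(v) admits any linear transformation of $N$ independent series that mix at a common geometric rate. A3 holds if the processes $z$ and $\eps$ are independent and the spectral density of $\eps$ is bounded above and away from zero. Given A1, it also holds for large $N$ under the next assumption, which is used only to discuss efficiency.

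\paragraph{Assumption B.} $E(\eps_t\mid z_t,z_{t-1},\eps_{t-1},z_{t-2},\eps_{t-2},\ldots)=0$ and $E\eps_t^2\to\sigma^2>0$.

\bigskip
We do not need distinct eigenvalues or a diagonal $\bm\Sigma_\Lambda$. On the other hand, stationarity, mixing and $p$ moments are more than \citet{bn23} assume, and A1(i) is stronger than their mean independence. Proposition \ref{prop:mean} shows that this last difference cannot be removed.

\subsection{Pilot Estimates and a Useful Identity}

Let $\ell=\lceil\log T\rceil$. The first $T_0=\lfloor T/\ell\rfloor$ periods form a pilot sample and the next $\ell^2$ are dropped. The remaining $n$ periods form the estimation sample, so $n/T\to1$. Let $d_j$, $U_j$ and $V_j$ be the ordered singular values and the left and right singular vectors of the $T_0\times N$ pilot data matrix $\bm X_0$. Put $\hat\lambda_j=d_j^2/T_0$ and $\bm K=(V_1\hat\lambda_1^{-1/2},\ldots,V_r\hat\lambda_r^{-1/2})$. The factors are estimated by
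\[\hat F_t=\bm K'x_t=\bH'F_t+u_t,\qquad \bH=\bL'\bm K,\qquad u_t=\bm K'e_t .\]
Inside the pilot sample this is the PC estimator, and $\bH$ is the rotation matrix $\bH_{NT,4}$ of \citet{bn23}.\footnote{We take $r$ as known. By the proof of Lemma \ref{lem:pilot}, exactly $r$ of the $d_j^2$ exceed $\ell\max\{N,T\}$ with probability tending to one. Weights taken from a separate sample are also used by \citet{fl22}.}

\begin{lemma}\label{lem:pilot}
Under Assumption A, for $j,k\le r$:
\begin{itemize}
\item[i.] $\hat\lambda_j/N^{\alpha_j}$ and $N^{\alpha_j}/\hat\lambda_j$ are $O_p(1)$;
\item[ii.] $\bH$ and $\bH^{-1}$ are $O_p(1)$, and $H_{kj}=O_p(N^{(\alpha_k-\alpha_j)/2})$;
\item[iii.] $V_j'E(e_t\eps_t)=O_p(N^{-\alpha_r/2})$.
\end{itemize}
\end{lemma}

Call a nonrandom sequence of values of $(V_j,\hat\lambda_j)_{j\le r}$ a \emph{regular pilot} if it obeys these bounds with $O$ in place of $O_p$. The gap of $\ell^2$ periods will allow us to treat the pilot as nonrandom, and we fix a regular one for the rest of this section. With $\hat z_t=(\hat F_t',W_t')'$, $\bJ=\diag(\bH',\bm I_{d-r})$ and $\delta_J=\bJ'^{-1}\delta$, the feasible regression is
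\[y_t=\delta_J'\hat z_t+v_t,\qquad v_t=\eps_t-\gamma'\bH'^{-1}u_t .\]

We need the correlation between $v_t$ and functions of $\hat z_t$. Let $\xi_t=\B u_t$. By A1(ii) and regularity, $v_t$ and $\xi_t$ are bounded in $L^p$, $Ev_t=0$, and $Ev_t\xi_t=O(N^{-\alpha_r/2})$. Define
\[Q(\theta)=E[v_t\exp(\ii\theta'\xi_t)]\big/E\exp(\ii\theta'\xi_t),\qquad\theta\in\mathbb R^r,\]
and let $k=\lfloor\tau/\alpha_r\rfloor$. On a fixed ball around zero the denominator has modulus at least $1/2$. Since $k+2\le p$, the derivatives of $Q$ up to order $k+1$ are bounded on that ball uniformly in $N$. Hence
\[Q(\theta)=\sum_{|a|\le k}q_a(\ii\theta)^a+O(\|\theta\|^{k+1}).\]
The $q_a$ are bounded, and they are real because $Q(-\theta)$ is the conjugate of $Q(\theta)$. Also $q_0=0$ and $q_{\iota_j}=Ev_t\xi_{jt}=O(N^{-\alpha_r/2})$. Now take $\omega\in\mathbb R^d$ with $\|\omega\|\le\ell$, and let $\omega_F$ be its first $r$ elements. For large $N$, A1(i) gives the exact identity
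\begin{equation}\label{eq:exact}
E[v_t\exp(\ii\omega'\hat z_t)]=Q(\Bi\omega_F)\,E\exp(\ii\omega'\hat z_t).
\end{equation}
The coefficient of $(\ii\omega)^a$ in the expansion of $Q(\Bi\omega_F)$ is $b_a=q_aN^{-a'\alpha/2}=O(N^{-w(a)/2})$, where
\begin{equation}\label{eq:A}
w(a)=\begin{cases}a'\alpha+\alpha_r&\text{if }|a|=1,\\ a'\alpha&\text{otherwise.}\end{cases}
\qquad\text{Let}\qquad\cA=\{a:w(a)\le\tau\}.
\end{equation}
Every $a\in\cA$ has $|a|\le k$. The terms with $a\notin\cA$ are $\tO(T^{-1/2}N^{-\eta})$. So is the remainder, because $(k+1)\alpha_r>\tau$. Taking real and imaginary parts in (\ref{eq:exact}) proves the following.

\begin{lemma}\label{lem:bias}
Under Assumption A, for a regular pilot there are real numbers $b_a=O(N^{-\eta})$ such that
\[E[g(\hat z_t)v_t]=\sum_{a\in\cA}b_aE[\partial^ag(\hat z_t)]+\tO(T^{-1/2}N^{-\eta}),\]
uniformly over $g(z)=\cos(\omega'z)$ and $g(z)=\sin(\omega'z)$ with $\|\omega\|\le\ell$.
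\end{lemma}

The unknown law of the $N+1$ errors thus affects the moment conditions only through finitely many numbers $b_a$. Note that $\cA=\{0\}$ if and only if $2\alpha_r>\tau$. This is the condition $\sqrt T/N^{\alpha_r}\to0$ of \citet{bn23}.

\section{Valid Instruments and Their Information}

Lemma \ref{lem:bias} suggests using instruments whose derivatives of orders $a\in\cA$ have mean zero. Call a finite real linear combination of the functions $\cos(\omega'z)$ and $\sin(\omega'z)$ a trigonometric polynomial. Let $\cG$ be the closure in $L^2(P)$ of the trigonometric polynomials $g$ that satisfy
\begin{equation}\label{eq:valid}
E[\partial^ag(z_t)]=0\quad\text{for all }a\in\cA .
\end{equation}
Let $\psi(z)$ be the orthogonal projection of $z$ on $\cG$, taken element by element, and define
\begin{equation}\label{eq:I}
\cI=E[\psi(z_t)\psi(z_t)']=E[\psi(z_t)z_t'] .
\end{equation}
This matrix depends only on $P$ and $\cA$. It requires no density, and it decreases weakly as $\cA$ grows. Let $\phi$ be the characteristic function of $P$.

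\begin{lemma}\label{lem:dual}
A function $s\in L^2(P)$ is orthogonal to $\cG$ if and only if there are real $c_a$ with
\begin{equation}\label{eq:dual}
E[s(z_t)\exp(\ii\omega'z_t)]=\sum_{a\in\cA}c_a(\ii\omega)^a\phi(\omega)\quad\text{for all }\omega\in\mathbb R^d .
\end{equation}
The $c_a$ are unique. The space $\cG$ is unchanged if the frequencies are restricted to a dense subset of $\mathbb R^d$.
\end{lemma}

\paragraph{Proof:} Orthogonality says that the linear functional $g\mapsto E[sg]$ on trigonometric polynomials vanishes on the common kernel of the finitely many functionals $g\mapsto E\partial^ag$. This holds if and only if it is a linear combination of them, which is (\ref{eq:dual}). The coefficients are unique because $\phi\ne0$ near the origin. With a dense set of frequencies the same argument gives (\ref{eq:dual}) on that set, and so everywhere by continuity. The orthogonal complement is therefore the same. $\Box$

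\begin{proposition}\label{prop:info}
Let $P$ have mean zero and satisfy A2(i).
\begin{itemize}
\item[i.] If $2\alpha_r>\tau$, then $\cI=\bm\Sigma_z$.
\item[ii.] If $\cI h=0$ and $h\ne0$, then $h'z_t$ is normal and $E(h'z_t|W_t)=0$. In particular, $\cI>0$ for all $\alpha$ and $\tau$ when no nonzero linear combination of $z_t$ is normal.
\item[iii.] If $F_{jt}$ is normal and independent of the other elements of $z_t$, and $\alpha_j+\alpha_r\le\tau$, then $\cI\iota_j=0$.
\item[iv.] Suppose $P$ has a density $f$ whose distributional derivatives are $\partial^af=s_af$ with $s_a\in L^2(P)$, $a\in\cA$. Then $\psi(z_t)$ is the residual from the population regression of $z_t$ on the $s_a(z_t)$.
\end{itemize}
\end{proposition}

\paragraph{Proof:} In (i), $\cA=\{0\}$ and (\ref{eq:dual}) says that $s$ is constant. In (ii), $s(z)=h'z$ satisfies (\ref{eq:dual}). Setting $\omega=xh$ shows that the characteristic function of $h'z_t$ solves $\chi'(x)=\pi(x)\chi(x)$ for a polynomial $\pi$. So $\chi$ is the exponential of a polynomial, and by the theorem of \citet{marc39} the only such characteristic functions are normal. Setting $\omega=0$ gives $c_0=0$, and then setting $\omega_F=0$ gives $E(h'z_t|W_t)=0$. In (iii), $\iota_j\in\cA$ and $E[F_{jt}\exp(\ii\omega'z_t)]=E(F_{jt}^2)\,\ii\omega_j\phi(\omega)$. In (iv), $E[s_a(z_t)\exp(\ii\omega'z_t)]=(-\ii\omega)^a\phi(\omega)$. By uniqueness of Fourier transforms, (\ref{eq:dual}) holds exactly when $s$ is in the span of the $s_a$. $\Box$

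\section{Distribution Theory}

The estimator is two-stage least squares with a constrained first stage. The set $\cA$ is read from the pilot eigenvalues. Let $\hat\lambda(a)=\prod_j\hat\lambda_j^{a_j}$, multiplied by $\hat\lambda_r$ when $|a|=1$, and
\[\hat\cA=\{a:|a|\le\ell,\ \hat\lambda(a)\le T\ell\}.\]
Fix any sequence $\omega_1,\omega_2,\ldots$ that is dense in $\mathbb R^d$ and has $\|\omega_l\|\le l$. From here on, $g(z)$ is the $2\ell$-vector with elements $\cos(\omega_l'z)$ and $\sin(\omega_l'z)$, $l\le\ell$. Sums over $t$ run over the estimation sample unless limits are shown. The first stage chooses the $2\ell\times d$ matrix $\hat{\bm\Pi}$ to solve
\begin{equation}\label{eq:first}
\min_{\bm\Pi}\ \frac1n\sum_t\|\hat z_t-\bm\Pi'g(\hat z_t)\|^2+\frac1\ell\|\bm\Pi\|^2
\quad\text{subject to}\quad\sum_t\bm\Pi'\partial^ag(\hat z_t)=0,\quad a\in\hat\cA .
\end{equation}
Let $\hat{\bm S}=n^{-1}\sum_tg(\hat z_t)g(\hat z_t)'+\bm I/\ell$ and $\hat{\bm R}=n^{-1}\sum_tg(\hat z_t)\hat z_t'$, and let $\hat{\bm D}$ have columns $n^{-1}\sum_t\partial^ag(\hat z_t)$. The solution is
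\begin{equation}\label{eq:Pi}
\hat{\bm\Pi}=\big[\hat{\bm S}^{-1}-\hat{\bm S}^{-1}\hat{\bm D}(\hat{\bm D}'\hat{\bm S}^{-1}\hat{\bm D})^{-1}\hat{\bm D}'\hat{\bm S}^{-1}\big]\hat{\bm R}.
\end{equation}
The fitted values $\hat\psi_t=\hat{\bm\Pi}'g(\hat z_t)$ are the instruments:
\[\hat\delta=\hat{\cI}^{-1}\frac1n\sum_t\hat\psi_ty_t,\qquad\hat{\cI}=\frac1n\sum_t\hat\psi_t\hat z_t' .\]
With $\hat v_t=y_t-\hat\delta'\hat z_t$, the variance estimator is
\[\hat{\bm\Sigma}=\hat{\cI}^{-1}\hat{\bm\Omega}\,(\hat{\cI}')^{-1},\qquad
\hat{\bm\Omega}=\frac1n\sum_{t,s:\,|t-s|\le\ell^2}\hat\psi_t\hat v_t\hat v_s\hat\psi_s' .\]
Under the conditions below, the inverses exist and $\hat{\bm\Sigma}>0$ with probability tending to one.

The constraint in (\ref{eq:first}) removes the bias without estimating it. When $\hat\cA=\cA$,
\begin{equation}\label{eq:key}
\sum_t\hat\psi_tv_t=\hat{\bm\Pi}'\sum_t\mu_t,\qquad\mu_t=g(\hat z_t)v_t-\sum_{a\in\cA}b_a\partial^ag(\hat z_t).
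\end{equation}
By Lemma \ref{lem:bias} the mean of $\mu_t$ is negligible at the root-$T$ scale, and its random part is dominated by the term in $\eps_t$. The Appendix makes this precise and shows that the first stage estimates $\psi$ up to rotation.

\begin{proposition}\label{prop:clt}
Suppose that Assumption A holds and $\cI>0$. Then
\begin{itemize}
\item[i.] $\sqrt T(\bJ'\hat\delta-\delta)=\cI^{-1}\frac1{\sqrt T}\sum_{t=1}^T\psi(z_t)\eps_t+o_p(1)$;
\item[ii.] $\sqrt n\,\hat{\bm\Sigma}^{-1/2}(\hat\delta-\bJ'^{-1}\delta)\dconv\mathcal N(0,\bm I_d)$;
\item[iii.] if Assumption B also holds, $\sqrt T(\bJ'\hat\delta-\delta)\dconv\mathcal N(0,\sigma^2\cI^{-1})$.
\end{itemize}
\end{proposition}

\subsection{Implications for Loadings and Factor-Augmented Regressions}

With $y_t=x_{it}$, part (ii) gives standard normal inference for $\bH^{-1}\Lambda_i$. The instruments and $\bH$ do not depend on $i$, so one first stage serves all $N$ series. In a factor-augmented regression the lower block of $\bJ$ is the identity, so the coefficients on $W_t$ are estimated without rotation. None of the four conditions in Assumption C$'$ of \citet{bn23} is used. In particular $\alpha_r$ may be arbitrarily small and $T$ may be an arbitrarily large power of $N$, given enough moments in A1(ii). When $2\alpha_r>\tau$ we have $\psi(z)=z$, and $\hat\delta$ is as precise as least squares with observed factors. The protection against weak loadings is then asymptotically free.

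\section{The Efficiency Bound}

When $\cA\ne\{0\}$ the estimator discards the component $z_t-\psi(z_t)$ of the regressors. We now show that no procedure can use it. Changing $\delta$ by $h/\sqrt T$ moves the conditional mean of $y_t$ by $h'z_t/\sqrt T$. The discarded part $s(z)=h'(z-\psi(z))$ satisfies (\ref{eq:dual}), so multiplying $P$ by $s$ amounts to differentiating $P$. The data reveal only the factor plus a small error, and a derivative of a convolution can be placed on either term. Moving it from the factor to the error gives a change in the joint law of $(\eps_t,e_t)$ that cancels the effect of $s$. That change is admissible under Assumption A because $w(a)\le\tau$ on $\cA$. Only $h'\psi(z_t)$ is left in the likelihood.

A loss function $\mathcal L$ is here nonnegative, bounded and continuous, with convex and symmetric sublevel sets. Let $\cI^\circ$ be defined like $\cI$, but from $\cA^\circ=\{a:w(a)<\tau\}$. The two coincide unless $w(a)=\tau$ for some $a$.

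\begin{proposition}\label{prop:lower}
Fix $P$ with mean zero, $\bL$ and $T$ satisfying A2 and A4, a vector $\delta_0$, and $\sigma^2>0$. All models below have this $P$, $\bL$ and $\sigma^2$, are iid over time, and have a matrix $\bm e$ with iid normal entries.
\begin{itemize}
\item[i.] Let $\cI>0$. For each integer $m$ there are models $Q_{N,m,h}$, $\|h\|\le m$, with $\delta=\delta_0+h/\sqrt T$, that satisfy Assumptions A and B for large $N$ with $M$ depending on $m$, and such that for every estimator $\check\delta$ and every loss function,
\[\liminf_{m\to\infty}\ \liminf_{N\to\infty}\ \sup_{\|h\|\le m}E_{N,m,h}\,\mathcal L\big(\sqrt T(\check\delta-\delta)\big)\ \ge\ E\,\mathcal L\big(\mathcal N(0,\sigma^2\cI^{-1})\big).\]
\item[ii.] Let $\cI^\circ h_0=0$ with $\|h_0\|=1$. There are two sequences of models satisfying Assumptions A and B, with $\delta=\delta_0$ and $\delta=\delta_0+m_Nh_0/\sqrt T$ for some $m_N\to\infty$, whose laws for the data have total variation distance tending to zero. Hence if $c'h_0\ne0$, no estimator of $c'\delta$ is root-$T$ consistent under both.
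\end{itemize}
\end{proposition}

The estimator $\check\delta$ may use $P$, $\bL$ and $\sigma^2$, so the bound is not due to rotational indeterminacy. Since $\bJ$ is a function of the data and $\bL$, one such estimator is $\bJ'\hat\delta$. Proposition \ref{prop:clt}(iii) holds along every sequence of admissible models, so $\bJ'\hat\delta$ attains the bound for each $m$. Thus $\sigma^2\cI^{-1}$ is the exact local minimax variance for every $(\alpha,\tau)$ with $\cI>0$. When the target is a loading, $y_t$ is the series in question and $x_t$ is the rest of the panel.

For one factor without $W_t$, Propositions \ref{prop:info} to \ref{prop:lower} give a dichotomy. \emph{If $2\alpha<\tau$, root-$T$ inference on a loading is possible if and only if the factor is not normal.} The positive half relies on independence.

\begin{proposition}\label{prop:mean}
Let $r=d=1$ and $2\alpha<\tau$. Suppose there is a bounded function $c$ with $E[z_t\exp(\ii\omega z_t)]=\ii\omega E[c(z_t)\exp(\ii\omega z_t)]$ for all $\omega$. If A1(i) is weakened to $E[(\eps_t,e_t')|z_t]=0$, the conclusion of Proposition \ref{prop:lower}(ii) holds with $h_0=1$.
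\end{proposition}

The uniform law on $[-1,1]$ qualifies, with $c(z)=(1-z^2)/2$. Under mean independence alone, therefore, the threshold of \citet{bn23} can bind for non-normal factors too.

\section{The Cost of Weaker Loadings}

\subsection{Homogeneous $\alpha$}

With a common strength, $\cA=\{0\}$ if $\alpha>\tau/2$. Otherwise $\cA=\{a:|a|\le k\}$ with $k=\lfloor\tau/\alpha\rfloor$. Proposition \ref{prop:info}(iv) then gives (\ref{eq:intro}). Suppose in that proposition that $W_t$ is absent, $f(z)=f(-z)$ and $\tau/3<\alpha\le\tau/2$. The second order $s_a$ are even and drop out of the regression, while $E[z_ts_{\iota_j}(z_t)]=-\iota_j$. Hence
\[\cI=\bm\Sigma_z-\bm{\mathcal F}^{-1},\]
where $\bm{\mathcal F}$ is the Fisher information for location of $f$. What survives the first step is the slack in the Cram\'er--Rao inequality for the factor distribution.

Table \ref{tbl:eff} gives exact values for one factor. For the uniform and Laplace laws, the left side of (\ref{eq:dual}) vanishes as $|\omega|\to\infty$. Since $\phi(\omega)$ is $\sin(\omega)/\omega$ and $1/(1+\omega^2)$, the polynomial in (\ref{eq:dual}) has degree zero in the first case and at most one in the second. So $\psi(z)=z$ and $\psi(z)=z-{\rm sign}(z)$, respectively. For a gamma variable $x$ with shape $\nu>2k$, the functions $f^{(j)}/f$ with $j\le k$ span $1,x^{-1},\ldots,x^{-k}$. Thus $\Gamma(\nu)\mathcal I$ is the minimum of $\int_0^\infty\pi(x)^2x^{\nu-2k-1}\exp(-x)dx$ over monic polynomials $\pi$ of degree $k+1$. A Laguerre polynomial attains it, with value $(k+1)!\,\Gamma(\nu-k+1)$. This gives $\mathcal I/{\rm var}(x)=(k+1)/\binom\nu k$.

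\begin{table}[ht]
\caption{Efficiency $\mathcal I/{\rm var}(F_t)$ relative to an observed factor, $N$ proportional to $T$}
\label{tbl:eff}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccc}\hline
Law of $F_t$&$\frac12<\alpha\le1$&$\frac13<\alpha\le\frac12$&$\frac14<\alpha\le\frac13$&$\frac15<\alpha\le\frac14$\\ \hline
uniform&1&1&1&1\\
Laplace&1&1/2&1/2&1/2\\
centered gamma, $\nu=9$&1&1/12&1/21&5/126\\
normal&1&0&0&0\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Heterogeneous $\alpha$}

The weakest loading decides whether $\cA=\{0\}$, but every $\alpha_j$ matters for the cost. Suppose the elements of $z_t$ are independent. The multiples of $\iota_j$ in $\cA$ are $0,\iota_j,\ldots,k_j\iota_j$, where $k_j=0$ if $\alpha_j+\alpha_r>\tau$ and $k_j=\lfloor\tau/\alpha_j\rfloor$ otherwise. Set $k_j=0$ for $j>r$. Let $\psi_j(z_j)$ be the one-dimensional projection for the orders $0,\ldots,k_j$. It lies in $\cG$, because all other derivatives of a function of $z_j$ vanish. By independence, $z_j-\psi_j(z_j)$ satisfies (\ref{eq:dual}). So $\cI$ is diagonal, and its $j$-th entry is the one-factor value of order $k_j$. A factor with $\alpha_j+\alpha_r>\tau$ loses no information, however many steps the weaker factors have passed.

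\medskip
Some comparisons with earlier work are in order. For $N$ proportional to $T$, \citet{cy24} obtain normality of the PC loadings under cross-section dependence when $\alpha>1/3$ and the loading is small. For a loading of order one they need $\alpha>1/2$. \citet{fyz24} reach much weaker factors with serially independent errors. Their remainder for a loading involves the largest row of the normalized loading matrix, and is small when the loadings are evenly spread. \citet{juy23} center the PC estimates at fixed targets and need $\alpha_r>1/2$. \citet{juy25} derive the bias of the augmented regression when $\sqrt T/N^{\alpha_r}$ has a finite limit and $\alpha_r>1/2$, extending \citet{gp20}. Their corrections use a thresholded covariance matrix or a split-panel jackknife. These papers analyze PC and its corrections, while Proposition \ref{prop:lower} concerns all estimators. Additional knowledge, such as a diagonal error covariance matrix, defines a smaller model to which our bound need not apply.

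Higher order cumulants are used to estimate factor models by \citet{br09} and, with weak factors, by \citet{lhb24}. \citet{br87} study efficiency in the errors-in-variables model with normal errors of fixed size. Lemma \ref{lem:bias} is a cumulant expansion of the kind in \citet{barbour86}. \citet{ez23} correct moment conditions for small measurement errors by adding derivative terms with unknown coefficients, as in (\ref{eq:key}). Instruments with zero mean derivatives, and their failure under normality, appear in the work of \citet{msz18} and \citet{jms25} on partially linear models. Projection on the functions $\partial^af/f$ is the device of \citet{wl96}; see also \citet{bjw26}. We borrow these ideas. To our knowledge, it has not been shown before that the projection gives the efficiency bound in a factor model, with an order fixed by the strengths of the loadings.

\section{Conclusion}

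When the errors are independent of the factors and their cross-section dependence is unknown, the precision available for loadings and factor-augmented regressions is described by one matrix $\cI$. The condition $\sqrt T/N^{\alpha_r}\to0$ marks the region in which estimated factors are as good as observed ones for every factor distribution. Outside that region, root-$T$ inference remains possible for all $\alpha_r>0$ unless some combination of the regressors is normal. A constrained two-stage least squares estimator then attains the bound.

The results hold for a fixed factor distribution and are not uniform near the normal law, where the instruments become weak. Table \ref{tbl:eff} shows that the cost can be large even for a visibly skewed factor. The tuning constants were chosen to keep the proofs short, and we have not studied finite sample behavior. The case $\alpha_r=0$ is not covered.

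\newpage
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

The coefficient $\beta_N(m)$ is the total variation distance between the joint law of the past up to $t$ and the future from $t+m$, and the product of their laws. By \citet{davydov68}, variables $Y_1$ and $Y_2$ determined by this past and this future satisfy $|{\rm cov}(Y_1,Y_2)|\le C\beta_N(m)^{1/2}\|Y_1\|_4\|Y_2\|_4$. By A1(v) and A4, $\sum_{m\ge\ell^2}\beta_N(m)^{1/2}$ vanishes faster than any power of $T$. So if $\zeta_t$ is a stationary scalar function of the variables dated $t-\ell^2,\ldots,t$, then for any set $\mathcal S$ of dates,
\begin{equation}\label{eq:var}
{\rm var}\Big(\sum_{t\in\mathcal S}\zeta_t\Big)\le C\,|\mathcal S|\,\ell^2\,\|\zeta_t\|_4^2 .
\end{equation}

\section*{Proof of Results in Section 2}

\paragraph{Proof of Lemma \ref{lem:pilot}.}
Write $\bm X_0=\bm F_0\bL'+\bm e_0$. Truncate $F_tF_t'$ at a fixed level, apply (\ref{eq:var}), and let the level grow. This gives $\bm F_0'\bm F_0/T_0\pconv EF_tF_t'>0$. By A2(ii), the $j$-th singular value of $\bm F_0\bL'=\bm F_0\B(\bL\Bi)'$ is then of exact order $(T_0N^{\alpha_j})^{1/2}$. By A1(iv) and A4,
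\[\|\bm e_0\|_{sp}^2/(T_0N^{\alpha_r})=O_p\big(\ell N^{-\alpha_r}+\ell N^{1-\alpha_r-\tau}\big)=O_p(N^{-\eta}).\]
Weyl's inequality gives (i), and also $d_{r+1}\le\|\bm e_0\|_{sp}$.

For (ii), $\bm X_0\bm K/\sqrt{T_0}=(U_1,\ldots,U_r)$ and $\|\bm e_0\bm K\|_{sp}/\sqrt{T_0}\le\|\bm e_0\|_{sp}/d_r=o_p(1)$. Hence $\bH'(\bm F_0'\bm F_0/T_0)\bH=\bm I_r+o_p(1)$, which bounds $\bH$ and its inverse. Further, $|H_{kj}|$ is at most the norm of the $k$-th column of $\bL$ divided by $\hat\lambda_j^{1/2}$.

For (iii), let $\sigma_{e\eps}=E(e_t\eps_t)$. By A1(ii), $\|\sigma_{e\eps}\|\le M^2$ and so $\|\bm e_0\sigma_{e\eps}\|=O_p(\sqrt{T_0})$. From $d_jV_j=\bL\bm F_0'U_j+\bm e_0'U_j$ and A2(ii),
\[\|\B\bm F_0'U_j\|\le C\|\bL\bm F_0'U_j\|\le C(d_j+\|\bm e_0\|_{sp}).\]
Therefore, by A1(iii),
\[|\sigma_{e\eps}'V_j|\le\|\Bi\bL'\sigma_{e\eps}\|\frac{\|\B\bm F_0'U_j\|}{d_j}+\frac{\|\bm e_0\sigma_{e\eps}\|}{d_j}=O_p(N^{-\alpha_r/2})+O_p(N^{-\alpha_j/2}).\quad\Box\]

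\section*{Proof of Results in Section 4}

\paragraph{Proof of Proposition \ref{prop:clt}.}
\emph{Step 1: reduction to a regular pilot.} The joint law of the pilot and estimation samples is within $\beta_N(\ell^2)=o(1)$ of the product law, so we may treat them as independent. By Lemma \ref{lem:pilot}, the pilot obeys the bounds of that lemma with a fixed constant, except on an event of arbitrarily small probability. A conditional probability converges uniformly over such pilots if it converges along every sequence of them. So it suffices to prove the claims for a regular pilot, with the sum in (i) taken over the estimation sample. The remaining $T-n=o(T)$ terms of that sum are negligible by A3. The limits claimed are the same for every subsequence, so we may pass to further subsequences freely.

For a regular pilot, $\hat\lambda(a)$ is of exact order $N^{w(a)}$ for each $a$. Also $\hat\lambda(a)\ge\hat\lambda_r^{k+1}>T\ell$ for all $|a|>k=\lfloor\tau/\alpha_r\rfloor$ and large $N$. Hence $\hat\cA=\cA$ for large $N$.

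\medskip\noindent\emph{Step 2: the rotation preserves the constraints.} Obtain $\Jo$ from $\bJ$ by setting to zero the entries $(j,k)$ with $j,k\le r$ and $\alpha_k<\alpha_j$. By regularity $\bJ-\Jo=O(N^{-\eta})$, and $\Jo$ and $\Jo^{-1}$ are bounded. Pass to a subsequence with $\Jo\to\bJ_\infty$. The upper left blocks of $\Jo$, $\bJ_\infty$ and their inverses have the same block triangular pattern.

For smooth $f$ and $k\le r$, the derivative of $z\mapsto f(\Jo z)$ in $z_k$ is a linear combination of $(\partial f/\partial z_j)(\Jo z)$ with $j\le r$ and $\alpha_j\le\alpha_k$. Its derivative of order $a$ is therefore a combination of $(\partial^{\tilde a}f)(\Jo z)$ with $|\tilde a|=|a|$ and $w(\tilde a)\le w(a)$. The same applies to $\Jo^{-1}$. Thus for a trigonometric polynomial $f$,
\begin{equation}\label{eq:inv}
E(\partial^af)(\Jo z_t)=0\ \text{ for all }a\in\cA\quad\Longleftrightarrow\quad z\mapsto f(\Jo z)\text{ satisfies (\ref{eq:valid})},
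\end{equation}
and likewise for $\bJ_\infty$.

\medskip\noindent\emph{Step 3: the first stage.} Define $\bm S,\bm R,\bm D$ and $\bm\Pi$ like $\hat{\bm S},\hat{\bm R},\hat{\bm D}$ and $\hat{\bm\Pi}$, with $\Jo z_t$ in place of $\hat z_t$ and expectations in place of averages. If $\sum_ac_a(\ii\omega_l)^aE\exp(\ii\omega_l'\bJ_\infty z_t)=0$ for all $l$, then all $c_a$ are zero, by density and continuity. So there is a finite $L_1$ such that the rows of $\bm D$ from the first $L_1$ frequencies converge to a matrix of full column rank. Hence $\bm D'\bm D\ge c\bm I$ for some $c>0$ and large $N$. The eigenvalues of $\bm S$ lie in $[1/\ell,\ell+1]$. Every matrix in the population version of (\ref{eq:Pi}), including the inverses, is therefore $\tO(1)$.

The functions $g$ and $\partial^ag$ have bounds and Lipschitz constants that are $\tO(1)$, and $\|\hat z_t-\Jo z_t\|_4=O(N^{-\eta})$. With (\ref{eq:var}), this shows that $\hat{\bm S}-\bm S$, $\hat{\bm R}-\bm R$ and $\hat{\bm D}-\bm D$ are $\tO_p(N^{-\eta})$. Thus
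\begin{equation}\label{eq:Pirate}
\bm\Pi=\tO(1),\qquad\hat{\bm\Pi}-\bm\Pi=\tO_p(N^{-\eta}).
\end{equation}

Let $\psi_N(z)=\Jo^{-1}\bm\Pi'g(\Jo z)$. We claim that
\begin{equation}\label{eq:psi}
\|\psi_N(z_t)-\psi(z_t)\|_2\to0 .
\end{equation}
By (\ref{eq:inv}), the elements of $\bm A'g(\Jo z)$ lie in $\cG$ whenever $\bm A'\bm D=0$. Since $z-\psi(z)$ is orthogonal to $\cG$, the matrix $\bm\Pi$ minimizes
\[E\|\Jo\psi(z_t)-\bm A'g(\Jo z_t)\|^2+\|\bm A\|^2/\ell\quad\text{subject to}\quad\bm A'\bm D=0 .\]
Fix $\varepsilon>0$. The frequencies $\bJ_\infty'\omega_l$ are dense. By Lemma \ref{lem:dual} and (\ref{eq:inv}), some $\bm A_\infty$ that uses only a fixed number $L_2\ge L_1$ of frequencies satisfies the constraints at $\bJ_\infty$ and has $E\|\bJ_\infty\psi(z_t)-\bm A_\infty'g(\bJ_\infty z_t)\|^2\le\varepsilon$. The corresponding rows of $\bm D$ converge to a matrix of full column rank. Projecting $\bm A_\infty$ off the columns of this submatrix gives feasible matrices $\bm A_N\to\bm A_\infty$ on the same frequencies. The minimum is therefore at most $\varepsilon+o(1)$, which proves (\ref{eq:psi}).

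\medskip\noindent\emph{Step 4: the linear representation.} With $\mu_t$ as in (\ref{eq:key}),
\[\mu_t-g(\Jo z_t)\eps_t=[g(\hat z_t)-g(\Jo z_t)]\eps_t+g(\hat z_t)(v_t-\eps_t)-\sum_{a\in\cA}b_a\partial^ag(\hat z_t).\]
Each term is $\tO(N^{-\eta})$ in $L^4$. For the first, use $\|u_t\eps_t\|_4\le\|u_t\|_8\|\eps_t\|_8$ and $\|z_t\eps_t\|_4=\|z_t\|_4\|\eps_t\|_4$. Since $Eg(\Jo z_t)\eps_t=0$, Lemma \ref{lem:bias} shows that the left side has mean $\tO(T^{-1/2}N^{-\eta})$. By (\ref{eq:var}),
\[\frac1{\sqrt n}\sum_t\mu_t=\frac1{\sqrt n}\sum_tg(\Jo z_t)\eps_t+\tO_p(N^{-\eta})=\tO_p(1).\]
Put $\zeta_t=\psi_N(z_t)\eps_t$ and $Z_N=n^{-1/2}\sum_t\zeta_t$. Then (\ref{eq:key}), (\ref{eq:Pirate}) and (\ref{eq:psi}) give
\[\frac1{\sqrt n}\sum_t\hat\psi_tv_t=\Jo Z_N+o_p(1),\qquad
\hat{\cI}=\bm\Pi'\bm R+o_p(1)=\Jo\cI\Jo'+o_p(1).\]
By A3 and (\ref{eq:psi}), $Z_N=n^{-1/2}\sum_t\psi(z_t)\eps_t+o_p(1)=O_p(1)$. Hence
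\begin{equation}\label{eq:lin}
\sqrt n(\hat\delta-\delta_J)=(\Jo')^{-1}\cI^{-1}Z_N+o_p(1).
\end{equation}
Multiplying by $\bJ'$ proves (i).

\medskip\noindent\emph{Step 5: normality and the variance estimator.} Note that $\|\zeta_t\|_8=\tO(1)$. Let $\bm\Omega_N=\sum_{|m|\le\ell^2}E\zeta_t\zeta_{t-m}'$ and $T_1=\lfloor T^{1/4}\rfloor$. By the covariance inequality, the variance of $T_1^{-1/2}\sum_{t=1}^{T_1}\zeta_t$ is $\bm\Omega_N+o(1)$. By A3, (\ref{eq:psi}) and $\cI>0$, we may pass to a subsequence with $\bm\Omega_N\to\bm\Omega>0$.

Cut the estimation sample into blocks of length $T_1$ separated by gaps of length $\ell^2$. The gaps and the last incomplete block contribute $o_p(1)$ to $Z_N$, by (\ref{eq:var}). The joint law of the blocks is within $T\beta_N(\ell^2)=o(1)$ of that of independent blocks. Each block sum has fourth moment $\tO(T_1^4)$, so the Lyapunov ratio is $\tO(T_1^3/T)=o(1)$. Thus $Z_N\dconv\mathcal N(0,\bm\Omega)$.

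By (\ref{eq:Pirate}), (\ref{eq:lin}) and the bounds of Step 4, $n^{-1}\sum_t\|\hat\psi_t\hat v_t-\Jo\zeta_t\|^2=\tO_p(N^{-\eta})$. By the Cauchy--Schwarz inequality and (\ref{eq:var}), each of the $2\ell^2+1$ sample autocovariances in $\hat{\bm\Omega}$ differs from $\Jo E(\zeta_t\zeta_{t-m}')\Jo'$ by $\tO_p(N^{-\eta/2})$, uniformly in $m$. Hence $\hat{\bm\Omega}\pconv\bJ_\infty\bm\Omega\bJ_\infty'$. Together with (\ref{eq:lin}) this proves (ii). Under Assumption B, $\bm\Omega_N=E(\eps_t^2)E(\psi_N\psi_N')\to\sigma^2\cI$, which proves (iii). $\Box$

\section*{Proof of Results in Section 5}

We use the following form of the asymptotic minimax theorem \citep[Theorem 3.11.5]{vw96}. Let $Q_{k,h}$, $h\in\mathbb R^d$, be a sequence of experiments. Suppose that under $Q_{k,0}$ the finite-dimensional laws of the process $h\mapsto\log(dQ_{k,h}/dQ_{k,0})$ converge to those of $h'Z-h'\bm\Gamma h/2$, where $Z\sim\mathcal N(0,\bm\Gamma)$ and $\bm\Gamma>0$. Then any statistics $\hat h_k$ satisfy
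\[\sup_{\mathcal H\text{ finite}}\ \liminf_k\ \max_{h\in\mathcal H}E_{k,h}\mathcal L(\hat h_k-h)\ge E\mathcal L(\mathcal N(0,\bm\Gamma^{-1})).\]

\paragraph{Proof of Proposition \ref{prop:lower}.}
The periods are iid, so we describe one and omit $t$. Fix $m$. Two constants $R\ge1$ and $\varsigma\ge1$ will be chosen in Step 3. All bounds are uniform in $\|h\|\le m$, and $C$ does not depend on $m$, $R$ or $\varsigma$.

\medskip\noindent\emph{Step 1: the models.} Let $p_N$ be the $\mathcal N(0,\bm G_N^{-1})$ density and $p_\sigma$ the $\mathcal N(0,\sigma^2)$ density. Take a smooth $\chi:\mathbb R^r\to[0,1]$ with compact support that equals one on the unit ball. Let $q_N$ be the probability density proportional to $\chi(\xi/R)p_N(\xi)$. The function $s(z)=h'(z-\psi(z))$ satisfies (\ref{eq:dual}) with coefficients $c_a$ that are linear in $h$, and $c_0=Es=0$. Define
\[\kappa(\xi)=\sum_{a\in\cA}c_a\,\varsigma^{-|a|}N^{a'\alpha/2}(-1)^{|a|}\frac{\partial^aq_N(\xi)}{p_N(\xi)},\qquad b(v)=\max\{-R,\min\{v,R\}\}.\]
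Since $a'\alpha\le\tau$ on $\cA$, there is a constant $C_R$ such that
\begin{equation}\label{eq:rho}
\varrho_N:=\sup_{\|h\|\le m}\sup_\xi|\kappa(\xi)|/\sqrt T\le C_R\,m/\varsigma .
\end{equation}
We will have $R\varrho_N\le\sigma^2/2$. Draw $z$ from $P$ and, independently, $(v,\xi)$ from the density
\begin{equation}\label{eq:density}
p_\sigma(v)p_N(\xi)\Big[1-\frac{b(v)\kappa(\xi)}{\sigma^2\sqrt T}\Big].
\end{equation}
Its marginals are $p_\sigma$ and $p_N$, because $\int\kappa p_N=0$ and $b$ is odd. Let $e^\perp$ be an independent $\mathcal N(0,\varsigma^2\bm I_N)$ vector projected off the columns of $\bL$. With $\gamma_0$ the first $r$ elements of $\delta_0$, set
\[u=\varsigma\Bi\xi,\qquad e=\bL u+e^\perp,\qquad\eps=v+\gamma_0'u,\qquad\delta=\delta_0+h/\sqrt T .\]
This defines $Q_{N,m,h}$.

We check the assumptions. Since $u\sim\mathcal N(0,\varsigma^2(\bL'\bL)^{-1})$, we have $e\sim\mathcal N(0,\varsigma^2\bm I_N)$ exactly. Also $\eps$ is a sum of two centered normal variables and $E\eps^2\to\sigma^2$. This gives A1(i), (ii), (iv), (v), A3 and B. For A1(iii),
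\[\Bi\bL'E(e\eps)=\varsigma\bm G_NE(\xi v)+\varsigma^2\Bi\gamma_0 .\]
Integration by parts gives $\int\xi_j\kappa p_N=c_{\iota_j}\varsigma^{-1}N^{\alpha_j/2}$ if $\iota_j\in\cA$, and zero otherwise. In the first case $\alpha_j+\alpha_r\le\tau$, and
\begin{equation}\label{eq:cov}
|E(\xi_jv)|\le CmN^{(\alpha_j-\tau)/2}\le CmN^{-\alpha_r/2}.
\end{equation}
So A1(iii) holds.

\medskip\noindent\emph{Step 2: the cancellation.} Given $\bL$ and $\delta_0$, the observation $(x,W,y)$ is equivalent to
\[e^\perp,\qquad\bar z=z+(u',0')',\qquad Y=y-\delta_0'\bar z=v+h'z/\sqrt T .\]
The first is independent of the others and its law is free of $h$, so it can be dropped. From now on expectations and norms are taken under $h=0$. Then $Y$, $z$ and $\xi$ are independent, and $Y\sim\mathcal N(0,\sigma^2)$. Integration by parts and (\ref{eq:dual}) give, for all $\omega$,
\begin{align*}
E[\kappa(\xi)\exp(\ii\omega'\bar z)]
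&=\sum_{a\in\cA}c_a(\ii\omega)^a\phi(\omega)\int\exp(\ii\varsigma\omega_F'\Bi\xi)q_N(\xi)d\xi\\
&=E\Big[s(z)\frac{q_N(\xi)}{p_N(\xi)}\exp(\ii\omega'\bar z)\Big].
\end{align*}
By uniqueness of Fourier transforms,
\begin{equation}\label{eq:cancel}
E[\kappa(\xi)\mid\bar z]=E[s(z)q_N(\xi)/p_N(\xi)\mid\bar z].
\end{equation}

\medskip\noindent\emph{Step 3: the likelihood ratio.} In the expression for $Y$, replace $h'z/\sqrt T$ by $\Delta=T^{-1/2}h'z\,1\{\|z\|\le T^{1/3}\}$. This changes the law of the whole sample by at most $T^{-1/3}E\|z\|^4$ in total variation, for all $m$ and $h$. It therefore suffices to treat the modified laws. The likelihood ratio of $(Y,z,\xi)$ under $h$ against $0$ is
\[\rho\Big[1-\frac{b(Y-\Delta)\kappa(\xi)}{\sigma^2\sqrt T}\Big],\qquad\rho=\exp\Big(\frac{\Delta Y}{\sigma^2}-\frac{\Delta^2}{2\sigma^2}\Big).\]
For large $N$ we have $|\Delta|\le1$, and
\[E[(\rho-1-\Delta Y/\sigma^2)^2\mid z]=\exp(\Delta^2/\sigma^2)-1-\Delta^2/\sigma^2\le C\Delta^4 .\]
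Hence $\|\sqrt T(\rho-1)-Yh'z/\sigma^2\|_2\to0$. Moreover
\[\|\rho\,b(Y-\Delta)-b(Y)\|_2\le R\|\rho-1\|_2+\|\Delta\|_2\le CRm/\sqrt T .\]
The ratio therefore equals
\[1+\frac1{\sqrt T}\Big[\frac{Yh'z-b(Y)\kappa(\xi)}{\sigma^2}+r_1\Big],\qquad\|r_1\|_2\le CRm\varrho_N+o(1).\]
The likelihood ratio $L_h$ of the observed pair $(Y,\bar z)$ is its conditional expectation given that pair. By (\ref{eq:cancel}), inside this conditional expectation the numerator can be replaced by
\[Yh'\psi(z)+s(z)\big[Y-b(Y)q_N(\xi)/p_N(\xi)\big].\]
By independence, the second term has $L^2$ norm at most $Cm\,\varepsilon(R)$ for large $N$, where $\varepsilon(R)\to0$ as $R\to\infty$. For the first term, take any bounded Lipschitz $f$. Then
\[\|E[\psi(z)|\bar z]-\psi(z)\|_2\le\|f(\bar z)-\psi(z)\|_2\to\|f(z)-\psi(z)\|_2,\]
because $\|u\|_2\to0$. Such $f$ are dense in $L^2(P)$, so the left side tends to zero.

Now choose $R=R(m)$ large, and then $\varsigma=\varsigma(m)$ large using (\ref{eq:rho}). For all $N$ beyond some $N(m)$ we obtain $R\varrho_N\le\sigma^2/2$ and
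\begin{equation}\label{eq:LR}
L_h=1+\frac1{\sqrt T}\Big[\frac{Yh'\psi(z)}{\sigma^2}+r_2\Big],\qquad Er_2=0,\qquad\|r_2\|_2\le\frac1m .
\end{equation}
The mean of $r_2$ is zero because $EL_h=1$.

\medskip\noindent\emph{Step 4: part (i).} If the inequality fails, there are $m_k\to\infty$ and $N_k\to\infty$, with $N_k\ge N(m_k)$, along which the supremum of the risk stays below the bound by a fixed amount. Consider the experiments $Q_{N_k,m_k,h}$, which for each $h$ are defined for large $k$. The pairs $(Y_t,z_t)$ are iid with a law free of $k$. By (\ref{eq:LR}), $\max_t|L_{h,t}-1|\pconv0$ and $\sum_{t=1}^T(L_{h,t}-1)^2\pconv h'\cI h/\sigma^2$. Expanding the logarithm,
\[\sum_{t=1}^T\log L_{h,t}=\frac{h'}{\sigma^2\sqrt T}\sum_{t=1}^TY_t\psi(z_t)-\frac{h'\cI h}{2\sigma^2}+o_p(1).\]
The minimax theorem with $\bm\Gamma=\cI/\sigma^2$ and $\hat h_k=\sqrt T(\check\delta-\delta_0)$ gives a contradiction.

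\medskip\noindent\emph{Step 5: part (ii).} Repeat Steps 1 to 3 with $\cA^\circ$ in place of $\cA$ and $h=mh_0$. Now $\varrho_N\to0$ for fixed $m$ and $R$, so we can take $\varsigma=1$. The middle term of (\ref{eq:cov}) is $o(N^{-\alpha_r/2})$. After enlarging $N(m)$, Assumption A holds for $N\ge N(m)$ with an $M$ that is free of $m$. Let $m_N\to\infty$ so slowly that $N\ge N(m_N)$. The leading term in (\ref{eq:LR}) is zero because $\cI^\circ h_0=0$. Hence
\[E\Big(\prod_{t=1}^TL_{h,t}-1\Big)^2=\Big(1+\frac{\|r_2\|_2^2}T\Big)^T-1\le\exp(m_N^{-2})-1\to0,\]
and the total variation distance tends to zero. The two values of $\sqrt T\,c'\delta$ differ by $m_N|c'h_0|\to\infty$, so no estimator is within $O_p(T^{-1/2})$ of both. $\Box$

\paragraph{Proof of Proposition \ref{prop:mean}.}
Take $\varsigma=1$ and $h=m$. Replace $\kappa(\xi)$ by $\kappa(z,\xi)=-h\,c(z)N^{\alpha/2}q_N'(\xi)/p_N(\xi)$, and use (\ref{eq:density}) as the density of $(v,\xi)$ given $z$. Both conditional marginals are unchanged. So $(\eps,e)$ has conditional mean zero and $E(\eps^2|z)\to\sigma^2$ uniformly in $z$, which gives A3 and B. Since $c$ is bounded and $2\alpha<\tau$, we have $\varrho_N\to0$ and $E(\xi v)=o(N^{-\alpha/2})$. The hypothesis on $c$ gives (\ref{eq:cancel}) with $s(z)=hz$. Steps 3 and 5 now apply with $\psi$ replaced by zero. $\Box$

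\end{document}
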